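# Adversarial MDPs with Bandit Feedback: Unknown Transitions Are Almost as Easy as Known Ones, on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with arbitrary adversarial losses, bandit feedback and an unknown transition kernel $P$. The regret bounds proved for linear mixture MDPs in this setting grow polynomially with the number of states. We show that not knowing $P$ is never the cause. Let $R_P^*$ be the minimax regret, over $K$ episodes of length $H$, of a learner that is told $P$. For any finite model class $\mathcal P$ and finite policy class $\Pi$, one algorithm has regret
$$\widetilde O\Big(\sqrt{H^3\log(|\mathcal P||\Pi|)}\Big)\cdot\big(R_P^*+\sqrt{HK}\big)$$
with high probability, for every $P\in\mathcal P$. No structural assumption is made on $\mathcal P$ or on the losses, and the factor $\sqrt{\log|\mathcal P|}$ is necessary up to powers of $H$. For $d$-dimensional linear mixture MDPs, $\log|\mathcal P|$ is replaced by $\widetilde O(dH)$. For these MDPs we also give a black-box reduction to known transitions that loses only a $\mathrm{poly}(d,H)$ factor, even against the class of all policies. Neither factor depends on the number of states or actions.

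## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), the transition kernel $P$ is fixed while the losses change arbitrarily between episodes (Even-Dar et al., 2009). We consider the version in which $P$ is unknown and losses are seen only along the learner's own trajectory.

Function approximation is meant to make such problems tractable when the numbers of states and actions, $S$ and $A$, are huge. For linear mixture MDPs, Li, Zhao and Zhou (2024) improved on Zhao et al. (2023) with regret $\widetilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$. In the worst case, the second term is paid even when $P$ is known. The first is the cost of learning $P$, and they asked whether $S$ can be removed from it.

Worst-case rates say little about this question. The tabular minimax regret is now known to be $\widetilde\Theta(H\sqrt{SAK})$ for large $K$ (Li and Tsuchiya, 2026b; Zhang, 2026), only $\sqrt H$ above the rate for known transitions. Both rates are vacuous when $S>K$, which is the regime that motivates function approximation. There, some kernels are hopeless even when known, and others are easy. So we ask:

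> *If an MDP is easy for a learner that knows its kernel, is it easy for a learner that only has a class containing the kernel?*

For a fixed known loss the answer is no. The informed learner has zero regret, while finding a hidden leaf of a tree takes $\Omega(|\mathcal P|)$ episodes. We prove that for adversarial losses with bandit feedback the answer is yes.

1. We identify an explicit quantity $\Phi_K(P)$ that characterizes the regret of each instance. Without knowing $P$, our algorithm has regret $\widetilde O(\sqrt{H^3\log(|\mathcal P||\Pi|)})\,\Phi_K(P)$ (Theorem 1). A learner that knows $P$ suffers $\widetilde\Omega(\Phi_K(P))-O(\sqrt{HK})$, even on i.i.d. losses (Theorem 2).
2. For linear mixture MDPs, any high-probability algorithm for known transitions can be converted into one for unknown transitions, at a price independent of $S$, $A$ and $\Pi$ (Theorem 3).
3. The dependence on the model class in Theorem 1 cannot be improved (Proposition 1).

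**Table 1.** Regret with arbitrary adversarial losses, bandit feedback and unknown transitions, up to logarithms. $C(P)$ is the coverability of the true kernel (Section 3).

| Reference | Model | Regret |
|---|---|---|
| Zhao et al. (2023) | linear mixture | $dS^2\sqrt K+\sqrt{HSAK}$ |
| Li et al. (2024); Li and Tsuchiya (2026a) | linear mixture | $d\sqrt{HS^3K}+\sqrt{HSAK}$ |
| Li and Tsuchiya (2026b); Zhang (2026) | tabular, large $K$ | $H\sqrt{SAK}$ |
| Theorems 1 and 2 | any class | $\sqrt{H^3\log(\lvert\mathcal P\rvert\lvert\Pi\rvert)}\,(R_P^*+\sqrt{HK})$ |
| Theorem 1 | any class | $H^2\sqrt{C(P)K\log(\lvert\mathcal P\rvert\lvert\Pi\rvert)}$ |
| Theorem 3 | linear mixture, any $\Pi$ | $d^2H^3R_P^*+dH^3\sqrt K$ |

Both algorithms rest on one observation. A learner facing arbitrary losses must keep sampling wherever a low loss could be hiding, and a transition error affects values in the same way as a hidden loss. The exploration already needed for the losses is therefore enough for the transitions. Neither algorithm uses upper occupancy bounds or optimistic planning.

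**Organization.** Section 2 discusses related work and Section 3 defines the problem. Section 4 gives the algorithms and Section 5 their guarantees. The remaining proofs are in the appendices.

**Notation.** We write $D^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$ for squared Hellinger distance and $\mathrm{TV}$ for total variation. The confidence parameter is $\zeta\in(0,1/2]$. The notation $\widetilde O$ hides logarithms of $d,H,K,1/\zeta$ only.

## 2 RELATED WORK

**RL with adversarial losses.** Zimin and Neu (2013) settled the tabular rate for known transitions, and Jin et al. (2020) obtained $\widetilde O(HS\sqrt{AK})$ for unknown ones. The extra $\sqrt S$ was removed by Kulkarni et al. (2026), Li and Tsuchiya (2026b) and Zhang (2026).

**Adversarial losses and function approximation.** Besides the results in Table 1, there are bounds independent of $S$ for linear and low-rank MDPs (Liu et al., 2024, 2026). These assume linear losses. Foster et al. (2021, 2022) and Liu et al. (2025) bound regret in general classes by decision-estimation coefficients, which measure the difficulty of a whole class. We compare instead with the known-transition regret of the single true kernel.

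**Coverage measures.** Xie et al. (2023) introduced coverability for stochastic RL. The smoothed density ratio that we use appears in the $L_1$-coverage objective of Amortila et al. (2024), who study reward-free exploration. Our $W_\gamma$ is a truncated form of the chi-squared capacity that Eldowa et al. (2024) use for bandits with *known* outcome distributions. The change of measure in Theorem 2 is in the style of decision-estimation lower bounds. To our knowledge, the instance-wise comparison of unknown with known transitions and the reduction of Theorem 3 are new.

## 3 PROBLEM SETUP

**Episodic adversarial MDPs.** The state space is finite, of arbitrary size, with layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{s_{H+1}\}$. Let $\mathcal X$ be the set of state-action pairs in layers $1,\dots,H$. A kernel $Q$ assigns to each $x\in\mathcal X$ a distribution $Q(\cdot|x)$ on the next layer. The occupancy measure $q^{Q,\pi}(x)$ is the probability that policy $\pi$ visits $x$ under $Q$. It sums to $H$. We put
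$$D_x^2(Q,Q')=D^2(Q(\cdot|x),Q'(\cdot|x)),\qquad \epsilon_Q(x)=\mathrm{TV}(Q(\cdot|x),P(\cdot|x)).$$

In episode $k$ the adversary picks $\ell_k\in[0,1]^{\mathcal X}$, using earlier policies, earlier trajectories and its own randomness. Simultaneously the learner picks $\pi_k$. It observes a trajectory $x_{k,1},\dots,x_{k,H}$ drawn under $P$, with $x_{k,h}=(s_{k,h},a_{k,h})$, and the losses along it. With $L_k(\pi)=\langle q^{P,\pi},\ell_k\rangle$, the regret against a class $\Pi$ is
$$\mathrm{Reg}(K)=\sum_{k=1}^KL_k(\pi_k)-\inf_{\pi\in\Pi}\sum_{k=1}^KL_k(\pi).$$

**Definition 1 (Known-transition regret).** $R_Q^*(K,\delta)$ is the infimum of all $R$ such that some learner, designed for the kernel $Q$, has $\mathrm{Reg}(K)\le R$ with probability at least $1-\delta$ against every adversary.

Padding with zero losses shows that $R_Q^*$ is nondecreasing in $K$.

**Model classes.** The learner has a class $\mathcal P\ni P$, a prior $\rho_1$ on it, and a number $\Lambda$ such that
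$$\rho_1\Big\{Q:\ Q\ge\big(1-\tfrac1{HK+1}\big)P\text{ entrywise}\Big\}\ge e^{-\Lambda}.\tag{1}$$
For a finite class, the uniform prior gives $\Lambda=\log|\mathcal P|$.

The *linear mixture* class consists of all kernels with $Q(s'|x)=\langle\phi(s'|x),\theta_h\rangle$ in layer $h$, where $\phi$ is known, $\theta_h\in\mathbb R^d$ and $\|\theta_h\|_2\le B$. It is compact and convex, of dimension at most $dH$. Its subset $(1-\alpha)P+\alpha\mathcal P$ has relative volume at least $\alpha^{dH}$, as in Blum and Kalai (1999). So the uniform prior gives $\Lambda=dH\log(HK+1)$.

**The complexity of an instance.** Let $\Pi$ be finite, $p\in\Delta(\Pi)$ and $q^{Q,p}=\mathbb E_{\pi\sim p}q^{Q,\pi}$. For $\gamma>0$ and $\pi$ in the support of $p$, define
$$r_\pi^{Q,p}=\frac{q^{Q,\pi}}{q^{Q,p}},\qquad g_\pi^{Q,p}=\frac{\gamma r_\pi^{Q,p}}{1+\gamma r_\pi^{Q,p}},\qquad \kappa^{Q,p}=\mathbb E_{\pi\sim p}\big[r_\pi^{Q,p}g_\pi^{Q,p}\big].$$
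These are functions on $\mathcal X$, with $r_\pi^{Q,p}=1$ where $q^{Q,p}=0$. Dropping superscripts, we have $\mathbb E_pr_\pi=1$ and $g_\pi=\gamma r_\pi(1-g_\pi)$. Hence $g_\pi,\kappa\in[0,1]$ and
$$q^{Q,p}g_\pi=\gamma q^{Q,\pi}(1-g_\pi),\qquad \mathbb E_pg_\pi=\gamma(1-\kappa),\qquad \mathbb E_pg_\pi^2\le\gamma\kappa.\tag{2}$$

**Definition 2.** Let $W_\gamma(P)=\max_{p\in\Delta(\Pi)}\mathbb E_{\pi\sim p}\langle q^{P,\pi},g_\pi^{P,p}\rangle$. Then $\Phi_K(P)$ is the solution $\Phi>0$ of $K\,W_{1/\Phi}(P)=\Phi$.

Informally, $W_\gamma$ counts the steps that a policy drawn from $p$ spends at pairs which the mixture visits $1/\gamma$ times less often. For $t\ge1$,
$$W_\gamma\le W_{t\gamma}\le tW_\gamma.\tag{3}$$
Thus $W_\gamma$ is continuous and nondecreasing, and $\Phi_K(P)$ exists and is unique.

Let $C(P)=\frac1H\sum_x\max_{\pi\in\Pi}q^{P,\pi}(x)$ be the layer-averaged coverability. A point mass $p$ gives $W_\gamma\ge H\gamma/(1+\gamma)$, and $g_\pi\le\gamma r_\pi$ gives $W_\gamma\le\gamma HC(P)$. Therefore
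$$\tfrac12\sqrt{HK}\le\Phi_K(P)\le\sqrt{H\,C(P)\,K}.\tag{4}$$

## 4 THE PROPOSED ALGORITHMS

The first algorithm keeps a distribution $\rho_k$ over models and a distribution $p_k$ over policies. Put
$$\beta=\Lambda+\log(|\Pi|K/\zeta)+1.$$
Let $\mathbb E_k$ condition on everything before the draw of $\pi_k$, including $\ell_k$.

### 4.1 Transition Estimator

We use a tempered posterior (Zhang, 2006):
$$\rho_{k+1}(dQ)\ \propto\ \rho_k(dQ)\prod_{h=1}^H\sqrt{Q(s_{k,h+1}|x_{k,h})}.\tag{5}$$
Let $e_k(Q)$ be the squared Hellinger distance between the joint laws, under $P$ and under $Q$, of a policy $\pi\sim p_k$ and its trajectory. Put $e_k=\mathbb E_{Q\sim\rho_k}e_k(Q)$.

**Lemma 1.** *With probability at least $1-\zeta$, $\sum_ke_k\le2\beta$.*

This controls the model only along the learner's own play.

### 4.2 Loss Estimator

For every $\pi\in\Pi$, set
$$\widehat L_k(\pi)=\frac1\gamma\,\mathbb E_{Q\sim\rho_k}\sum_{h=1}^Hg_\pi^{Q,p_k}(x_{k,h})\,\big(\ell_k(x_{k,h})+4H\big).\tag{6}$$
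This is a form of implicit exploration (Neu, 2015), applied to losses shifted by $4H$. The shift adds $4H^2$ to the true loss of every policy. The estimator misses part of the shift for a poorly covered policy, and the next lemma shows that the missing part pays for that policy's entire model error.

**Lemma 2.** *Let $\eta=\gamma/(25H^2)$. For every $\pi\in\Pi$,*
$$\mathbb E_k\big[\widehat L_k(\pi)+\eta\widehat L_k(\pi)^2\big]\le L_k(\pi)+4H^2+32H^2e_k/\gamma.$$

The learner pays for this bias through the observable quantity
$$U_k=\mathbb E_{Q\sim\rho_k}\sum_h\kappa^{Q,p_k}(x_{k,h})\in[0,H].$$
It is controlled by the true kernel, however hard the other members of $\mathcal P$ are.

**Lemma 3.** $\mathbb E_kU_k\le16W_\gamma(P)+16He_k$.

### 4.3 Exponential Weights

Policies are updated as in EXP4 (Auer et al., 2002), and $\gamma$ is tuned from the $U_k$.

> **Algorithm 1.** Start with $\gamma=1$ and $p_1$ uniform. For $k=1,\dots,K$:
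> 1. Play $\pi_k\sim p_k$ and compute $\widehat L_k$ and $U_k$.
> 2. Update $\rho_{k+1}$ by (5). Set $p_{k+1}(\pi)\propto p_k(\pi)e^{-\eta\widehat L_k(\pi)}$, where $\eta=\gamma/(25H^2)$.
> 3. If the sum of the $U_i$ in the current phase exceeds $100H\beta/\gamma$, start a new phase: halve $\gamma$ and reset $p_{k+1}$ to uniform.

### 4.4 A Black-Box Reduction for Linear Mixture MDPs

For the class of all deterministic policies, $\log|\Pi|$ is of order $S\log A$. The second algorithm avoids this term. It pretends that one plausible model is true, and hides its error behind noise added to the losses. Set
$$N=dH,\qquad T=HK,\qquad Z=16NT/\zeta,\qquad \tau=2N\log(T+1)+2\log(1/\zeta)+3,$$
$$M=\lceil292\tau\rceil\big\lceil5N\log(1+2NKZ^2)\big\rceil,\qquad n=\lceil K/M\rceil,\qquad \delta=10^{-6}\zeta^2/K^4.$$
Note that $M=\widetilde O(d^2H^2)$. Let $\mathcal L(Q)$ be the log-likelihood of all transitions seen so far.

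> **Algorithm 2.** Repeat the following epoch until $K$ episodes have been played.
> 1. Freeze $\mathcal C=\{Q\in\mathcal P:\mathcal L(Q)\ge\max_{\mathcal P}\mathcal L-\tau\}$. Pick any $Q\in\mathcal C$, and start a fresh $n$-episode base learner designed for the known kernel $Q$.
> 2. Play its policies. Show it each real trajectory, but replace each loss $\ell_k(x_{k,h})$ by an independent Bernoulli bit of mean $\frac12+\frac{\ell_k(x_{k,h})}{4H}$.
> 3. End the epoch after $n$ episodes, or at the first *alarm*. An alarm is raised after an episode if some $Q'\in\mathcal C$ satisfies either
>    - (i) $\sum D_x^2(Q',Q)>1$, summed over the visits $x$ of this epoch, or
>    - (ii) $Q'(s'|x)>4Q(s'|x)$ for a transition $(x,s')$ observed in this epoch.

## 5 REGRET GUARANTEE

### 5.1 Regret Bounds

**Theorem 1.** *Let $\Pi$ be finite and let (1) hold. Against every adversary, with probability at least $1-4\zeta$, Algorithm 1 satisfies*
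$$\mathrm{Reg}(K)\le O\big(\sqrt{H^3\beta}\big)\cdot\Phi_K(P).$$

**Theorem 2.** *For every kernel $P$ and finite $\Pi$,*
$$R_P^*(K,1/20)\ \ge\ \frac{\Phi_K(P)}{80\log(16HK)}-5\sqrt{HK}.$$
*This holds even if the adversary must use i.i.d. losses.*

Together they give our main result.

**Corollary 1.** *With probability at least $1-4\zeta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le O\big(\sqrt{H^3\beta}\,\log(16HK)\big)\cdot\big(R_P^*(K,1/20)+\sqrt{HK}\big).$$

**Remark 1.** By (4), Theorem 1 gives $O(H^2\sqrt{C(P)K\beta})$. For linear mixture MDPs this is $\widetilde O\big(H^2\sqrt{C(P)K(dH+\log|\Pi|)}\big)$. The algorithm is not told $C(P)$.

**Remark 2.** Li et al. (2024) also ask about dynamic regret. Run Algorithm 1 with weights on the policy sequences that switch at most $m$ times, and let $p_k$ be the marginal of the $k$-th policy. Lemmas 1–3 are unchanged. Theorem 1 then holds against these sequences, with $\log|\Pi|$ replaced by $(m+1)\log(|\Pi|K)$.

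**Theorem 3.** *Let $\mathcal P$ be a linear mixture class and $\Pi$ any policy class, including that of all policies. Suppose each base learner in Algorithm 2, when run on its own kernel for $n$ episodes, has regret at most $R$ with probability at least $1-\delta$ against every adversary. Then, with probability at least $1-3\zeta$,*
$$\mathrm{Reg}(K)\le8HM\,R+\widetilde O(dH^3\sqrt K).$$
*If each epoch picks a kernel and a base learner whose guarantee is within $1$ of $\inf_{Q\in\mathcal C}R_Q^*(n,\delta)$, the bound holds with $R=R_P^*(n,\delta)\le R_P^*(K,\delta)$.*

**Remark 3.** If $R_P^*(n,\delta)\le\sqrt{\Gamma n}$, the bound is $\widetilde O(dH^2\sqrt{\Gamma K}+dH^3\sqrt K)$. In the model of Li et al. (2024), any dependence on $S$ is therefore one that a learner knowing $P$ also suffers. For worst-case $P$ and all policies, the tabular bounds in Table 1 are sharper in $d$ and $H$.

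**Proposition 1.** *For every $K\ge2$ there are finite classes $\mathcal P,\Pi$ with $H=O(\log K)$, $\log|\Pi|\le H$, $\log|\mathcal P|=O(KH^2)$ and $C(P)\le4$ for all $P\in\mathcal P$, such that every learner has expected regret at least $K/4$ on some $P\in\mathcal P$.*

**Remark 4.** By (4), this regret is $\Omega(H^{-3/2}\sqrt{\log|\mathcal P|})\,\Phi_K(P)$, so the exponent of $\log|\mathcal P|$ in Theorem 1 is optimal. These MDPs have $\mathrm{poly}(K)$ states, and so are linear mixture MDPs with $d=\mathrm{poly}(K)$. Hence some power of $d$ is necessary in Theorem 3.

### 5.2 Proof of Theorem 1

Since $\ell_k+4H\le5H$, we have $0\le\eta\widehat L_k\le1$. The Jensen and Cauchy–Schwarz inequalities give
$$\eta\widehat L_k(\pi)^2\le\frac H\gamma\,\mathbb E_{Q\sim\rho_k}\sum_hg_\pi^{Q,p_k}(x_{k,h})^2.\tag{7}$$
Let $Y_k=\sum_h\ell_k(x_{k,h})$. By (2) and (7),
$$\langle p_k,\widehat L_k\rangle\ge Y_k+4H^2-5HU_k,\qquad \eta\langle p_k,\widehat L_k^2\rangle\le HU_k.\tag{8}$$

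**Concentration.** On $[0,1]$ we have $e^t\le1+t+t^2\le1+2t$. Apply Ville's inequality (Lemma 9) to the resulting exponential supermartingales, with a union bound over $\Pi$ and at most $K$ phases. Together with Lemmas 1–3, this shows that with probability at least $1-3\zeta$, every phase $I$, with its parameter $\gamma$, satisfies
$$\sum_{k\in I}\widehat L_k(\pi)\le\sum_{k\in I}\big(L_k(\pi)+4H^2\big)+\frac{64H^2\beta}\gamma+\frac\beta\eta\quad\text{for all }\pi\in\Pi,\tag{9}$$
$$\sum_{k\in I}U_k\le2\sum_{k\in I}\mathbb E_kU_k+H\beta\le32KW_\gamma(P)+65H\beta.\tag{10}$$

**Regret in one phase.** For nonnegative losses, exponential weights guarantees
$$\sum_{k\in I}\big(\langle p_k,\widehat L_k\rangle-\widehat L_k(\pi)\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_{k\in I}\langle p_k,\widehat L_k^2\rangle.$$
The phase rule gives $\sum_IU_k\le101H\beta/\gamma$. Using (8) and (9),
$$\sum_{k\in I}\big(Y_k-L_k(\pi)\big)\le6H\sum_{k\in I}U_k+\frac{114H^2\beta}\gamma\le\frac{720H^2\beta}\gamma.$$

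**The last phase.** Write $\Phi=\Phi_K(P)$. If $\gamma\le\sqrt{H\beta}/\Phi$, then (3) gives $\gamma KW_\gamma(P)\le H\beta$. The right side of (10) is then at most $97H\beta/\gamma$, so no further phase starts. The final $\gamma$ thus has $1/\gamma\le\max\{1,2\Phi/\sqrt{H\beta}\}$. Summing the geometric series,
$$\sum_{k=1}^K\big(Y_k-L_k(\pi)\big)\le1440\max\big\{H^2\beta,\ 2\sqrt{H^3\beta}\,\Phi\big\}.$$
The left side is also at most $HK$, and $\min\{H^2\beta,HK\}\le\sqrt{H^3\beta K}\le2\sqrt{H^3\beta}\,\Phi$ by (4). Finally, Azuma's inequality gives $\sum_k(L_k(\pi_k)-Y_k)\le H\sqrt{2K\beta}$ with probability at least $1-\zeta$. By (4), this is also $O(\sqrt{H^3\beta}\,\Phi)$. ∎

## 6 CONCLUSION

With arbitrary losses and bandit feedback, a model class containing the true kernel is almost as useful as the kernel itself. This holds on every instance and needs no structural condition.

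Our results are statistical. Algorithm 1 keeps weights over $\Pi$ and $\mathcal P$, and we give no efficient implementation of Algorithm 2. Whether offline oracles suffice, as they do for adversarial contextual bandits (Banihashem and Hajiaghayi, 2026), is not settled here. Neither are the optimal powers of $H$, or whether $\log|\Pi|$ can be removed for general model classes.

## REFERENCES

- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability. ICML.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Banihashem, Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- Blum, Kalai (1999). Universal portfolios with and without transaction costs. Machine Learning.
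- Eldowa, Cesa-Bianchi, Metelli, Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. JMLR.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. Math. Oper. Res.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- Jin, Jin, Luo, Sra, Yu (2020). Learning adversarial MDPs with bandit feedback and unknown transition. ICML.
- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- L.-F. Li, P. Zhao, Zhou (2024). Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. AISTATS.
- M. Li, Tsuchiya (2026a). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
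- M. Li, Tsuchiya (2026b). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Liu, Mhammedi, Wei, Zimmert (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
- Liu, Wei, Zimmert (2025). Decision making in hybrid environments: a model aggregation approach. COLT.
- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Sekhari, Dann, Mohri, Mansour, Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
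- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- M. Zhang (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- T. Zhang (2006). From ε-entropy to KL-entropy. Ann. Statist.
- C. Zhao, Yang, Wang, S. Li (2023). Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. ICLR.
- Zimin, Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Let
$$J_k=\mathbb E_{Q\sim\rho_1}\prod_{i\le k}\prod_h\sqrt{Q(s_{i,h+1}|x_{i,h})/P(s_{i,h+1}|x_{i,h})}.$$
Since $\sum\sqrt{\mu\nu}=1-D^2(\mu,\nu)/2$, we have $\mathbb E_kJ_k=J_{k-1}(1-e_k/2)$. So $J_k\exp(\frac12\sum_{i\le k}e_i)$ is a nonnegative supermartingale, and it stays below $1/\zeta$ with probability at least $1-\zeta$. By (1), $J_K\ge e^{-\Lambda-1/2}$. Taking logarithms proves the claim. ∎

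### A.2 Proof of Lemma 2

Fix $Q$ and write
$$g=g_\pi^{Q,p_k},\quad u=q^{Q,p_k},\quad u'=q^{P,p_k},\quad b=\langle q^{Q,\pi},g\rangle,\quad e=e_k(Q).$$
By (6) and (7), it suffices to bound
$$\frac1\gamma\langle u',g(\ell_k+4H)\rangle+\frac H\gamma\langle u',g^2\rangle\tag{11}$$
and average over $Q\sim\rho_k$. From (2), $\langle u,g^2\rangle\le\gamma b$.

**Changing the sampling distribution.** Put $\Delta=\sqrt{u'}-\sqrt u$. Data processing in each layer gives $\sum_x\Delta(x)^2\le He$. Pointwise,
$$|u'-u|\,g\le2\sqrt u\,g|\Delta|+\Delta^2\le ug^2/4+5\Delta^2.$$
Thus $\langle|u'-u|,g\rangle\le\gamma b/4+5He$. Replacing $u'$ by $u$ changes (11) by at most $6H/\gamma$ times this amount, which is $\frac32Hb+30H^2e/\gamma$.

After the replacement, (2) bounds (11) by
$$\langle q^{Q,\pi},(1-g)(\ell_k+4H)\rangle+Hb\le\langle q^{Q,\pi},\ell_k\rangle+4H^2-3Hb.$$

**Changing the value.** By (2),
$$q^{Q,\pi}\epsilon_Q=q^{Q,\pi}g\,\epsilon_Q+\frac{ug\,\epsilon_Q}\gamma\le q^{Q,\pi}g+\frac{u(g^2+\epsilon_Q^2)}{2\gamma}.$$
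Lemma 7, applied to the pair $(x_h,s_{h+1})$ in each layer, gives $\langle u,\epsilon_Q^2\rangle\le4He$. By Lemma 8,
$$\langle q^{Q,\pi},\ell_k\rangle\le L_k(\pi)+H\langle q^{Q,\pi},\epsilon_Q\rangle\le L_k(\pi)+\tfrac32Hb+2H^2e/\gamma.$$

When these bounds are added, the multiples of $b$ cancel. So (11)  is at most $L_k(\pi)+4H^2+32H^2e/\gamma$. ∎

### A.3 Proof of Lemma 3

Let $\varphi(r)=\gamma r^2/(1+\gamma r)$, so that $\kappa^{Q,p}=\mathbb E_p\varphi(r_\pi^{Q,p})$. For $r,r'\ge0$,
$$\varphi(r)\le16\varphi(r')+4(\sqrt r-\sqrt{r'})^2.$$
Indeed, if $r\le4r'$ then $\varphi(r)\le\varphi(4r')\le16\varphi(r')$. Otherwise $\varphi(r)\le r\le4(\sqrt r-\sqrt{r'})^2$. With $p=p_k$, this gives
$$\langle q^{P,p},\kappa^{Q,p}\rangle\le16W_\gamma(P)+4\sum_xq^{P,p}(x)\,\mathbb E_{\pi\sim p}\Big(\sqrt{r_\pi^{Q,p}(x)}-\sqrt{r_\pi^{P,p}(x)}\Big)^2.$$
Now $p(\pi)r_\pi^{Q,p}(x)$ is the conditional law of $\pi$ given $x_h=x$ under $Q$. Lemma 7, applied to $(x_h,\pi)$ in each layer, bounds the last sum by $4He_k(Q)$. Average over $Q\sim\rho_k$. ∎

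## B Proof of Theorem 2

We drop $P$ from superscripts. Put $\Phi=\Phi_K(P)$, $\gamma=1/\Phi$ and $W=W_\gamma(P)=\Phi/K$. Also put
$$w=W/\log(16HK),\qquad V=Kw\le1/\gamma.$$

**Step 1: test functions.** Let $p_0$ attain $W$. Put $g_\pi=g_\pi^{p_0}$ and $b_\pi=\langle q^\pi,g_\pi\rangle\le H$. With $w^*=\max_tt\,p_0(b_\pi\ge t)$,
$$W=\int_0^Hp_0(b_\pi\ge t)\,dt\le W/2+w^*\log(2H/W).$$
By (4), $2H/W\le4\sqrt{HK}$, so $w^*\ge w$.

Take a maximizing $t$, let $\omega=p_0(b_\pi\ge t)$, and let $p$ be $p_0$ conditioned on $b_\pi\ge t$. On the support of $p$ define $f_\pi=(w/b_\pi)g_\pi\le\omega g_\pi$. Since $\omega p\le p_0$, (2) yields
$$0\le f_\pi\le1,\qquad \langle q^\pi,f_\pi\rangle=w,\qquad \mathbb E_pf_\pi\le\gamma,\qquad q^pf_\pi\le\gamma q^\pi.$$
So $c=\mathbb E_pf_\pi^2/\gamma$ takes values in $[0,1]$ and has $\langle q^p,c\rangle\le w$.

**Step 2: losses.** Let the losses be Bernoulli, independent across pairs and episodes, with one of the mean functions
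$$m_0=\tfrac12+\tfrac c{80},\qquad m_\pi=m_0-\tfrac18f_\pi.$$
The term $c/80$ charges each visit in proportion to the information it gives about $\pi$.

Suppose a learner has regret at most $R$ with probability at least $19/20$ on each of these. For a fixed comparator $\pi$ and mean $m$, the martingale $\sum_k\langle q^{\pi_k}-q^\pi,\ell_k-m\rangle$ has variance at most $HK/2$. By Chebyshev's inequality, with probability at least $0.9$,
$$\sum_k\langle q^{\pi_k}-q^\pi,m\rangle\le R':=R+\sqrt{10HK}.\tag{12}$$
If $R'>V/80$ we are done, so assume $R'\le V/80$.

**Step 3: play under $m_0$.** Some comparator has $\langle q^\pi,c\rangle\le w$. By (12), the event
$$E=\Big\{\sum_k\langle q^{\pi_k},c\rangle\le2V\Big\}$$
has probability at least $0.9$ under $m_0$. Draw $\pi\sim p$ independently, and let
$$F=E\cap\{\langle q^\pi,c\rangle\le5w\}\cap\Big\{\sum_k\langle q^{\pi_k},f_\pi\rangle\le5\gamma HK\Big\}.$$
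Two uses of Markov's inequality show that $F$ has probability at least $0.5$.

**Step 4: change of measure.** Compare this experiment with the one that draws $\pi\sim p$ and uses the means $m_\pi$. Truncate the transcript as soon as a chosen policy takes $\sum_k\langle q^{\pi_k},c\rangle$ above $2V$, before that policy is executed. The event $F$ depends only on $\pi$ and the truncated transcript.

Bernoulli laws with means $a,a'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(a-a')^2$. By the chain rule and $\mathbb E_pf_\pi^2=\gamma c$, the divergence of the first experiment from the second is at most
$$\tfrac{16}3\cdot\tfrac1{64}\cdot2\gamma V\le\tfrac16.$$
By Pinsker's inequality, $F$ has probability at least $0.5-\sqrt{1/12}>0.2$ in the second experiment. It therefore intersects the event (12) for mean $m_\pi$ and comparator $\pi$. On the intersection,
$$R'\ge\tfrac18(V-5\gamma HK)-\tfrac5{80}V\ge\tfrac V{16}-\tfrac54\sqrt{HK},$$
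where the last step uses (4). In both cases $R\ge V/80-5\sqrt{HK}$. ∎

## C Proof of Theorem 3

### C.1 Main Proof

Let $\lambda=\log(2/\delta)$. We use three lemmas.

**Lemma 4.** *With probability at least $1-\zeta$, in every epoch $P\in\mathcal C$, and every $Q\in\mathcal C$ satisfies*
$$\sum D_x^2(Q,P)\le4\tau,\qquad \sum\min\Big\{\Big(\frac{Q(s'|x)}{P(s'|x)}-1\Big)^2,1\Big\}\le18\tau.$$
*Both sums are over the transitions $(x,s')$ observed before the epoch.*

**Lemma 5.** *With probability at least $1-2\zeta$, the event of Lemma 4 holds and there are at most $M$ alarms.*

**Lemma 6.** *Condition on the history before an epoch with $P\in\mathcal C$, whose base learner has guarantee $R$. With probability at least $1-\zeta/K$, the regret in that epoch is at most $4HR+21H^2\sqrt{n\lambda}$.*

At most $\lceil K/n\rceil\le M$ epochs end without an alarm. So with probability at least $1-3\zeta$,
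$$\mathrm{Reg}(K)\le2M\big(4HR+21H^2\sqrt{n\lambda}\big).$$
If $M\le K$, then $M\sqrt n\le\sqrt{2MK}$, which gives the stated bound. If $M>K$, the trivial bound $HK\le H\sqrt{MK}$ suffices. For the last claim, $P\in\mathcal C$ implies that every chosen guarantee is at most $R_P^*(n,\delta)+1$, and the $1$ is absorbed in the second term. ∎

### C.2 Proof of Lemma 6

We compare the real run with an imaginary one, in which the kernel is $Q$ and the losses include the ideal exploration bonus $H\epsilon_Q$. The learner cannot compute this bonus, but until an alarm the two runs are hard to distinguish.

Fix the adversary's private randomness and number the episodes of the epoch from $1$. Write $\epsilon=\epsilon_Q$ and $q^\pi=q^{Q,\pi}$, and set
$$m_i=\tfrac12+\frac{\ell_i-H\epsilon}{4H}\in[\tfrac14,\tfrac34]^{\mathcal X}.$$
Fix $t\le n$, and consider the transcript of policies, trajectories and bits in the first $t$ episodes, ignoring alarms. Let $\mathbb P$ be its real law. Let $\mathbb Q$ be its law with the same base learner and adversary, but with transitions drawn from $Q$ and bits of mean $m_i$.

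By Lemma 8, for every $\pi$,
$$\sum_{i\le t}\big(L_i(\pi_i)-L_i(\pi)\big)\le4H\sum_{i\le t}\langle q^{\pi_i}-q^\pi,m_i\rangle+2H\sum_{i\le t}\langle q^{\pi_i},\epsilon\rangle.\tag{13}$$

**Step 1: the imaginary run.** We claim that, outside an event $F_t$ with $\mathbb Q(F_t)\le5\delta$,
$$\sup_{\pi\in\Pi}\sum_{i\le t}\langle q^{\pi_i}-q^\pi,m_i\rangle\le R+4H\sqrt{n\lambda},\tag{14}$$
$$\sum_{i\le t}\langle q^{\pi_i},\epsilon\rangle\le\sum_{i\le t,\,h}\epsilon(x_{i,h})+H\sqrt{n\lambda}.\tag{15}$$
By the Azuma–Hoeffding inequality, (15) fails with probability at most $\delta$.

For (14), realize $\mathbb Q$ by an adversary that draws full loss tables $y_i$, with independent Bernoulli entries of mean $m_i$, and uses zero losses after episode $t$. This is a legitimate adversary for the kernel $Q$. So the regret on the $y_i$ exceeds $R$ with probability at most $\delta$.

Let $\xi_{i,h}=(y_i-m_i)(x_{i,h})$ be the noise in the observed entries, and let $\mathbf 1_x$ denote a coordinate vector. By Lemma 9, except with probability $2\delta$,
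$$\Big|\sum_{i,h}\xi_{i,h}\,q^{\pi_i}(x_{i,h})\Big|\le\sqrt{2nH\lambda},\qquad \Big\|\sum_{i,h}\xi_{i,h}\mathbf 1_{x_{i,h}}\Big\|_2\le\sqrt{2nH\lambda}.$$
Since $\|q^\pi\|_2\le\sqrt H$, the observed noise then changes the regret against every $\pi$ by at most $3H\sqrt{n\lambda}$.

Suppose that these bounds hold and (14) fails, and choose a violating $\pi$ from the transcript. Given the transcript, the unobserved entries are independent with means $m_i$. Their noise contributes a centered term of variance at most $nH/2$ to the regret against $\pi$. With conditional probability at least $1/2$, this term is at least $-\sqrt{nH}$, and then the regret on the $y_i$ exceeds $R$. Hence (14) fails with probability at most $2\delta+2\delta$, proving the claim.

**Step 2: transfer to the real run.** Let $G_t$ be the event that the first $t$ episodes raise no alarm. Since $P\in\mathcal C$, on $G_t$ we have $\sum_{i,h}D_{x_{i,h}}^2(P,Q)\le1$, and $P\le4Q$ at every observed transition.

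Fix a pair $x$, and sum over next states with $Q>0$:
$$\sum_{P\le4Q}\frac{P^2}Q=\sum_{P\le4Q}(2P-Q)+\sum_{P\le4Q}\frac{(P-Q)^2}Q\le1+9D_x^2(P,Q).$$
Here we used that $2P-Q$ sums to $1$ and is nonnegative on the omitted states, and that $(\sqrt{P/Q}+1)^2\le9$. Likewise, the likelihood ratio of a bit at $x$ has $\mathbb P$-mean
$$1+\frac{\epsilon(x)^2/16}{m_i(x)(1-m_i(x))}\le1+\tfrac13D_x^2(P,Q).$$
Let $\varrho$ be the likelihood ratio of the transcript under $\mathbb P$ against $\mathbb Q$. The last two bounds show that
$$\varrho\cdot\mathbb I\{P\le4Q\text{ at all observed transitions}\}\cdot e^{-10\sum_{i,h}D_{x_{i,h}}^2(P,Q)}$$
has $\mathbb P$-mean at most $1$. Thus $\mathbb E_{\mathbb Q}[\varrho^2\mathbb I_{G_t}]=\mathbb E_{\mathbb P}[\varrho\,\mathbb I_{G_t}]\le e^{10}$. By Cauchy–Schwarz,
$$\mathbb P(F_t\cap G_t)\le\sqrt{5e^{10}\delta}\le\zeta/K^2.$$

**Step 3: conclusion.** On $G_t$ we have $\sum_{i,h}\epsilon(x_{i,h})\le\sqrt{nH}$. So on $G_t\setminus F_t$, inequalities (13)–(15) bound the regret by $4HR+20H^2\sqrt{n\lambda}$. Take a union bound over $t$, and add $H$ for the episode that raises the alarm. ∎

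### C.3 Proof of Lemma 4

For each $Q$, the process $\exp\big(\frac12[\mathcal L(Q)-\mathcal L(P)+\sum D_x^2(Q,P)]\big)$ is a nonnegative supermartingale. With probability at least $1-\zeta$, its uniform average over $\mathcal P$ always stays below $1/\zeta$.

Fix $Q$ and let $\alpha=1/(T+1)$. The set $(1-\alpha)Q+\alpha\mathcal P$ has relative volume at least $\alpha^N$. Each $Q'$ in it has $\mathcal L(Q')\ge\mathcal L(Q)-1$ and $D_x^2(Q',Q)\le2\alpha$, and hence $D_x^2(Q',P)\ge\frac12D_x^2(Q,P)-2\alpha$. Restricting the average to this set gives, for all $Q$ at once,
$$\mathcal L(Q)-\mathcal L(P)+\tfrac12\sum D_x^2(Q,P)\le\tau.$$
This implies $P\in\mathcal C$ and the first bound.

For the second, convexity of $\mathcal P$ and $P,Q\in\mathcal C$ give
$$\mathcal L\big(\tfrac{P+Q}2\big)-\tfrac12\mathcal L(P)-\tfrac12\mathcal L(Q)\le\tau.$$
A transition with $u=Q(s'|x)/P(s'|x)-1$ contributes $-\frac12\log\big(1-(\frac u{2+u})^2\big)\ge\min\{u^2,1\}/18$ to the left side. ∎

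### C.4 Proof of Lemma 5

Work on the event of Lemma 4. Choose a basis $b_1,\dots,b_{N'}\in\mathcal P-P$ of the span of $\mathcal P-P$ with maximal volume, where $N'\le N$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, each $v\in\mathcal P-P$ has coordinates in $[-1,1]$. In these coordinates $\|v\|_2^2\le N$.

To alarm $j$ we attach a vector $v_j\in\mathcal C-P$ and a linear functional $z_j$ with $|z_j(v_j)|\ge1/2$ and $\|z_j\|_2\le Z$.

**Alarms of type (i).** Summing over the visits $x$ of the epoch, with $0/0=0$, define
$$F(v)=\sum_x\sum_{s'}\frac{v(s'|x)^2}{P(s'|x)+|v(s'|x)|}.$$
This function is even and convex, and $F(tv)\le t^2F(v)$ for $t\ge1$. For $a,b\ge0$,
$$\tfrac12(b+|a-b|)\le(\sqrt a+\sqrt b)^2\le4(b+|a-b|).$$
Hence $F(v)/4\le\sum_xD_x^2(P+v,P)\le2F(v)$ for $v\in\mathcal P-P$.

By the triangle inequality, one of $Q,Q'$ has summed squared distance above $1/4$ from $P$. Let $v_j$ be its difference from $P$, so that $F(v_j)>1/8$. Let $\|\cdot\|_F$ be the seminorm with unit ball $\{F\le1/8\}$. By the Hahn–Banach theorem, there is $z_j$ with $|z_j|\le\|\cdot\|_F$ and $z_j(v_j)\ge1$.

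The growth bound on $F$ gives $\|v\|_F^2\le8F(v)$ whenever $F(v)\le1/8$. So for all $v\in\mathcal P-P$,
$$\min\{z_j(v)^2,1\}\le8F(v)\le32\sum_xD_x^2(P+v,P).$$
By convexity, also $|z_j(v)|\le\max\{1,8F(v)\}\le16T$. Applying this to the basis gives $\|z_j\|_2\le Z$.

**Alarms of type (ii).** At the offending transition, either $Q'>2P$ or $Q<P/2$. Let $v_j$ be the corresponding difference from $P$, and let $z_j(v)=v(s'|x)/P(s'|x)$. For any $x$,
$$\mathbb E_{s'\sim P(\cdot|x)}\sum_i|b_i(s'|x)|/P(s'|x)\le2N.$$
By Markov's inequality and a union bound over the $T$ transitions, all these functionals have norm at most $Z$ with probability at least $1-\zeta$.

**Counting.** Epochs have disjoint data, so Lemma 4 gives
$$\sum_{i<j}\min\{z_i(v_j)^2,1\}\le128\tau+18\tau=146\tau.$$
Following Russo and Van Roy (2013), place the alarms in order into $\lceil292\tau\rceil$ buckets. Put alarm $j$ into a bucket whose members contribute at most $1/2$ to this sum. None of their terms is clipped.

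For that bucket let $\Sigma=I/(2N)+\sum_iz_iz_i^\top$. Then $v_j^\top\Sigma v_j\le1$, so $z_j^\top\Sigma^{-1}z_j\ge1/4$. Inserting $z_j$ therefore multiplies $\det\Sigma$ by at least $5/4$. The determinant can grow by at most $(1+2NKZ^2)^N$ in total, so each bucket holds at most $5N\log(1+2NKZ^2)$ alarms. ∎

## D Proof of Proposition 1

We use a combination lock with hidden labels, in the spirit of Sekhari et al. (2021). Let $H=\lceil\log_2(8K)\rceil+1$ and $r=\lceil\log_2(4HK^2)\rceil$. There are two actions, and $\Pi$ consists of all fixed action sequences. Layers $2,\dots,H-1$ are copies of $\mathbb F_{2^r}\times\{0,1\}$, and layer $H$ is $\{0,1\}$.

A model consists of a password $a^*\in\{0,1\}^{H-1}$ and functions $f_2,\dots,f_{H-1}$. Each $f_h(u)$ is the last bit of a polynomial of degree below $K$ over $\mathbb F_{2^r}$, evaluated at $u$. Thus $\log|\mathcal P|=O(KH^2)$.

Every state has a label. It is $0$ for $s_1$, $c\oplus f_h(u)$ for $(u,c)$ in layer $h$, and $c$ for state $c$ in layer $H$. The action $a_h^*$ preserves the label, and the other action replaces it by a fair coin. The next state is uniform among those with the new label.

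The loss is $1$ at state $1$ of layer $H$ and $0$ elsewhere, so playing the password has zero loss. Each middle state has probability at most $2^{-r}$ under any policy, which gives $C(P)\le4$.

Draw the model uniformly. The field elements $u$ are uniform and independent of the actions and labels. Some layer sees a repeated $u$ with probability at most $HK^2/2^{r+1}\le1/8$. Without repeats, the bits $f_h(u)$ are independent fair coins, by $K$-wise independence. The middle states then reveal nothing about the labels or the password. The layer-$H$ state is a fair coin in every episode in which the password is not played.

We can therefore couple the interaction with one in which all states are uniform and independent of $a^*$. The two agree until a repeat occurs or the password is played, and the latter has probability at most $K2^{-(H-1)}\le1/8$ in the uniform interaction. The expected regret is at least $K/2-K/4$. ∎

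## E Supporting Lemmas

**Lemma 7** (see Foster et al., 2021). *We have $\mathrm{TV}\le D$, and $D$ does not increase under marginalization. For joint laws $\mu,\nu$ of $(X,Y)$, and any choice of the conditionals on null events,*
$$\mathbb E_{X\sim\mu}D^2\big(\mu(\cdot|X),\nu(\cdot|X)\big)\le4D^2(\mu,\nu).$$

*Proof.* The first two claims follow from Cauchy–Schwarz. For the third,
$$\sqrt{\mu(x)}\,\big|\sqrt{\mu(y|x)}-\sqrt{\nu(y|x)}\big|\le\big|\sqrt{\mu(x,y)}-\sqrt{\nu(x,y)}\big|+\sqrt{\nu(y|x)}\,\big|\sqrt{\nu(x)}-\sqrt{\mu(x)}\big|.$$
Square and sum. ∎

**Lemma 8** (Simulation lemma). *For $\ell\in[0,1]^{\mathcal X}$, $|\langle q^{Q,\pi}-q^{P,\pi},\ell\rangle|\le H\langle q^{Q,\pi},\epsilon_Q\rangle$.*

*Proof.* Let $V\in[0,H]$ be the value function of $\pi$ under $P$. Telescoping the Bellman equations shows that the difference equals $\sum_xq^{Q,\pi}(x)\sum_{s'}(Q-P)(s'|x)V(s')$. ∎

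**Lemma 9** (Ville's inequality; Pinelis, 1994, Theorem 3.5). *A nonnegative supermartingale started at $1$ ever exceeds $1/\zeta$ with probability at most $\zeta$. If $\xi_1,\dots,\xi_m$ are martingale differences in a Euclidean space with $\|\xi_i\|_2\le1$, then $\Pr[\|\sum_i\xi_i\|_2\ge\sqrt{2m\lambda}]\le2e^{-\lambda}$ for every $\lambda>0$.*
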